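\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newenvironment{pf}{\par\noindent{\it Proof:} }{\hspace*{\fill}\rule{1.2ex}{1.2ex}\par\medskip}
\newenvironment{prot}{\small\begin{tabbing}99\ \ \=\quad\=\quad\=\kill}{\end{tabbing}}
\newcommand{\st}[1]{\mbox{\sf #1}}

\begin{document}
\title{Register Size in Randomized Multi-Process Test-and-Set: Wait-Free versus Lock-Free}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tromp and Vit\'anyi implement randomized wait-free test-and-set with reset for two processes from one 4-valued single-writer register per process. We show that no constant number of values suffices for $n$ processes. The model is theirs: finite-state processes, atomic single-writer registers, linearizability, and an adaptive adversary. If process $j$ can leave $m_j$ different values in its register while it is idle and does not hold the object, then wait-freedom forces $\sum_j 2^{-m_j}\leq 1/2$. Their algorithm meets this with equality. In contrast, we give a randomized lock-free implementation with one 30-valued register per process, for every $n$. In this model the object therefore takes $\Theta(n)$ shared bits if it is to be lock-free, and between $\Omega(n\log\log n)$ and $O(n\log n)$ bits if it is to be wait-free.
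\end{abstract}

\section{Introduction}
A test-and-set object lets $n$ processes compete for a token. A test-and-set operation either takes the token or reports that it is taken, and the holder gives it back by a reset. Read/write registers admit no deterministic wait-free implementation \cite{LA87}. Tromp and Vit\'anyi \cite{TV02} gave a randomized one for two processes, in which each process writes a single register with four values. They close by observing that a tournament of such objects is not linearizable. This leaves a question about the most conspicuous feature of their construction: can any number of processes manage with one constant-size register each? The answer turns out to depend on whether individual operations are allowed to starve.

{\bf Interprocess Communication:}
Each process writes its own atomic register and can read all the others. As in \cite{TV02}, a process is a finite program with bounded local variables. The program and the bounds may depend arbitrarily on $n$ and on the process.

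{\bf Randomization:}
Coins affect running time only, never correctness. The adversary is adaptive: it sees the outcome of a coin before it schedules the access that depends on it. In a {\em wait-free} implementation every operation finishes within a bounded expected number of its own accesses. In a {\em lock-free} one, some operation finishes within a bounded expected number of accesses by all processes together.

{\bf Complexity Measures:}
We count register values. The lower bound counts only {\em resting values}, those that a process leaves in its register when it is between operations and does not hold the token. It applies however large the finite set of values used during operations may be.

{\bf Related Work:}
Afek, Gafni, Tromp and Vit\'anyi \cite{AGTV92} implement the $n$-process object with $O(n)$ space per process. Hoepman \cite{Ho99} recycles a bounded pool of single-use objects, and Aghazadeh and Woelfel \cite{AW14} reduce the space to $O(n)$ multi-writer registers. The mutual exclusion bound of Burns and Lynch \cite{BL93} shows that $n$ registers are necessary. It says nothing about their size, and one bit per process does suffice for deadlock-free mutual exclusion. Without reset, $\Theta(\log n)$ multi-writer registers are necessary and sufficient for obstruction-free test-and-set \cite{GHHW15}.

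The usual route to a space lower bound for randomized wait-free algorithms uses only the fact that a process running alone can finish \cite{FHS98,EGZ18}; see \cite{AE26} for a recent account. Bounds obtained in this way hold for lock-free algorithms as well. Our lock-free algorithm shows that this route cannot give our lower bound.

Two ingredients of that bound have precedents. Changing the memory between consecutive reads of a slow process goes back to Lamport \cite{La86}. Attiya et al.\ \cite{ABFOS24} separate lock-free from wait-free implementations under the additional requirement of history independence. Comparing the sets of memory contents that different groups of processes can produce is used by Ellen, Gelashvili, Woelfel and Zhu \cite{EGWZ19} for signal detection, where the specification itself asks a process to notice the activity of others. Test-and-set makes no such demand.

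{\bf Present Results:}
In the model just described, let $m_j$ be the number of resting values of process $P_j$. Every wait-free implementation satisfies
\[ \sum_{j=0}^{n-1}2^{-m_j}\leq\frac12 \]
(Theorem~\ref{thm.lower}). This is Kraft's inequality for a binary tree with $P_j$ at depth at most $m_j-1$. Thus the average process needs at least $1+\log_2 n$ values, and the system needs $\Omega(n\log\log n)$ bits. To our knowledge this is the first superlinear space bound for the object.

A lock-free implementation needs only 30 values per process, four of them resting values, and finishes an operation every $O(n^5)$ expected accesses (Theorem~\ref{thm.upper}). Its $5n$ bits are optimal up to a constant factor by \cite{BL93}. We know of no earlier space separation between randomized lock-free and randomized wait-free implementations of an object.

Finally, known techniques give a wait-free implementation with $O(\log n)$ bits per process (Theorem~\ref{thm.tags}). We do not close the gap between $\log\log n$ and $\log n$.

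\section{Preliminaries}

\subsection{Shared Registers, Atomicity}
There are $n\geq2$ processes $P_0,\ldots,P_{n-1}$. Process $P_j$ is the only writer of the finite atomic register $R_j$. If a process owns several registers we merge them into one, which can only help the algorithm.

A process has finitely many local states, and we regard the value of its register as part of its state. The state determines the next {\em access}, which is a read of some register or a write to its own. Following the access, the process chooses its next state at random, with probabilities that depend on the old state and on the value read, if any. An operation that starts with a coin toss is given a dummy first read.

A {\em configuration} lists the states of all processes. An {\em execution} is a sequence of accesses together with outcomes of positive probability. For a set $U$ of processes, a configuration is {\em $U$-reachable} from $C$ if some finite execution, possibly empty, leads to it from $C$ using only processes in $U$. It is {\em reachable} if some finite execution leads to it from the initial configuration. An execution of a single process is {\em solo}.

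\subsection{Adversary}
The adversary chooses which process makes the next access. It knows the entire execution so far, including the current configuration.

\subsection{Complexity}
An implementation is {\em wait-free} if, from every reachable configuration and against every adversary, the expected number of accesses that a process makes in its current or next operation is bounded by a function of $n$. It is {\em lock-free} if, in the same circumstances, the expected total number of accesses until some operation finishes is so bounded.

The lower bound uses only one consequence of wait-freedom: an operation makes infinitely many accesses with probability zero. It makes no difference whether this is required from every reachable configuration or only from the initial one, since the adversary can reach each of the former with positive probability.

\section{Test-and-Set Implementation}

\begin{definition}
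\rm The {\em atomic object} is either free, as it is initially, or held by one process. A test-and-set on the free object returns 0 ({\em wins}) and makes the caller the holder. Otherwise it returns 1 ({\em loses}) and changes nothing. The next operation of a winner is a reset, which frees the object. All other operations are test-and-sets.
\end{definition}

\begin{definition}
\rm An operation $a$ starts at the time $s(a)$ of its first access and finishes at the time $f(a)$ of its last. An {\em implementation} must be linearizable \cite{HW90}: in every finite execution, the finished operations and some of the unfinished ones can be assigned points in their intervals such that, in that order, they form a history of the atomic object.
\end{definition}

\begin{definition}
\rm A process between operations is {\em holding} if its last operation was a winning test-and-set, and {\em resting} otherwise. It is {\em testing} if its next access belongs to a test-and-set, that is, if it is resting or inside a test-and-set. The {\em resting values} of $P_j$ are the values of $R_j$ in reachable configurations in which $P_j$ is resting. Their number is $m_j$.
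\end{definition}

By linearizability, two processes are never holding at the same time.

\section{Lower Bound}
Fix a wait-free implementation. The proof runs as follows. A process $P$ is sometimes obliged to win, because another process has already lost on its account. If the other processes can keep reproducing the values that $P$ would read in that situation, then $P$ can never lose safely, and the adversary can also keep it from winning. So $P$ must be able to put one of those values out of use for as long as it makes no further move. We stop $P$ at that point and repeat the argument with the remaining processes.

\begin{definition}\label{def.live}
\rm A configuration is {\em $U$-quiet} if all processes in $U$ are resting. Let $C$ be reachable and $U$ nonempty. The pair $(C,U)$ is {\em live} if
\begin{itemize}
\item[(a)] every process outside $U$ is testing in $C$; and
\item[(b)] from no $U$-quiet configuration that is $U$-reachable from $C$ can a solo test-and-set by a process in $U$ lose.
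\end{itemize}
For $P_j\in U$, let $D_j(C,U)$ be the set of values of $R_j$ in the configurations that are $U$-reachable from $C$ and have $P_j$ resting.
\end{definition}

The initial configuration and the set of all processes form a live pair, by linearizability. If $(C,U)$ is live and $C'$ is $U$-reachable from $C$, then $(C',U)$ is live, and
\begin{equation}\label{eq.mono}
D_j(C',V)\subseteq D_j(C,U)\quad\mbox{for } P_j\in V\subseteq U.
\end{equation}
A $U$-quiet configuration is always $U$-reachable: finish the operations in progress in $U$ one by one, and let a holding process in $U$, if there is one, reset. Hence the sets $D_j$ are nonempty. For a live pair, one more solo test-and-set gives a configuration in which a process in $U$ is holding.

\begin{lemma}\label{lem.steer}
Suppose that a set of target configurations is $V$-reachable from every configuration that is $V$-reachable from $E$. Then an adversary that schedules only $V$ can reach a target from $E$ with probability 1.
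\end{lemma}
\begin{pf}
The adversary follows a fixed shortest execution from the current configuration to a target, and starts afresh whenever a random outcome deviates from it. There are finitely many configurations, so the success probabilities of these attempts are bounded away from zero.
\end{pf}

\begin{lemma}\label{lem.shrink}
Let $(C,U)$ be live, $|U|\geq2$, $P\in U$ and $V=U\setminus\{P\}$. There is a configuration $C'$, $U$-reachable from $C$, such that $(C',V)$ is live and $D_j(C',V)\neq D_j(C,U)$ for some $P_j\in V$.
\end{lemma}
\begin{pf}
Let ${\cal R}$ be the set of configurations $U$-reachable from $C$. Assume to the contrary that
\begin{equation}\label{eq.full}
D_j(E,V)=D_j(C,U)
\end{equation}
for all $P_j\in V$ and all $E\in{\cal R}$ for which $(E,V)$ is live. We construct an adversary under which $P$ makes infinitely many accesses in one test-and-set.

Let $P$ be testing in $E\in{\cal R}$. A {\em shadow} of $E$ is a $V$-quiet configuration $F\in{\cal R}$ such that $P$ has the same state in $F$ as in $E$, and no solo execution of $P$ from $F$ finishes the test-and-set at hand by losing.

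\begin{claim}\label{cl.shadow}
If $P$ is testing in $E\in{\cal R}$ and $(E,V)$ is not live, then $E$ has a shadow.
\end{claim}
\begin{pf}
Condition (a) holds for $(E,V)$, so (b) fails. Thus the processes in $V$ can go from $E$ to a $V$-quiet configuration, after which one of them executes a solo test-and-set $\lambda$ and loses. Let $F$ be the resulting configuration. It is $V$-quiet, and $P$ has not moved.

Suppose that $P$ can lose solo from $F$. This gives a $U$-quiet configuration in ${\cal R}$. Append a solo test-and-set $\tau$ by a process in $U$. It wins, because $(C,U)$ is live.

Linearize the whole execution from the initial configuration. Since $\lambda$ loses, it follows a winning test-and-set $\mu$ with no reset in between. All processes are testing when $\lambda$ starts, so every winning operation finished by then has had its reset finished too. As $\lambda$ is solo, $\mu$ is therefore in progress throughout $\lambda$. It does not belong to $V$, whose members were resting, nor to $P$, whose operation loses. So it belongs to a process outside $U$ and is never followed by its reset. But then $\tau$ loses, a contradiction. Hence $F$ is a shadow.
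\end{pf}

Call a configuration $E\in{\cal R}$ in which $P$ is testing {\em good} if either
\begin{itemize}
\item[(I)] $(E,V)$ is live and $E$ has a shadow; or
\item[(II)] $(E,V)$ is not live and a process in $V$ is holding in $E$.
\end{itemize}
A $U$-quiet configuration in ${\cal R}$ is good of type (I), and is its own shadow. It therefore suffices to prove the following. From a good $E$, the adversary can with probability 1 reach another good configuration by an execution in which $P$ makes exactly one access and does not finish its operation.

{\em Case 1: the next access of $P$ is a write.}
There is a shadow $F$, by definition or by Claim~\ref{cl.shadow}. If $E$ has type (I), use Lemma~\ref{lem.steer} to run $V$ until one of its members is holding. This leaves $F$ a shadow. In type (II) a member is holding already. Now let $P$ write. It cannot win, since another process is holding. It cannot lose, since the same access with the same outcome is possible from $F$. Applying that access to $F$ gives a shadow of the new configuration. The new configuration has both a shadow and a holding process in $V$, so it is good whether or not it is live for $V$.

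{\em Case 2: $P$ is about to read $R_j$, and $E$ has type (I).}
Let $F$ be a shadow and $v$ the value of $R_j$ in $F$. If $P_j\notin V$, then $R_j=v$ in $E$ too. If $P_j\in V$, then $v\in D_j(C,U)$, since $F$ is $V$-quiet. Every $E'$ that is $V$-reachable from $E$ is live for $V$, so $v\in D_j(E',V)$ by (\ref{eq.full}). By Lemma~\ref{lem.steer} the adversary can run $V$ until $R_j=v$.

Now let $P$ read. It cannot lose, since the same access with the same outcome is possible from $F$. The read changes nothing that $V$ can observe, so $V$ can still go on to make one of its members holding. Hence $P$ cannot win either. The new configuration is live for $V$, and applying the read to $F$ gives it a shadow.

{\em Case 3: $P$ is about to read, and $E$ has type (II).}
Let $P$ read at once. It cannot win, since another process is holding. The execution of $V$ that violates (b) for $(E,V)$ is still possible after the read. If $P$ had lost, it would be resting, and that execution would violate (b) for $(C,U)$. So $P$ does not finish, and the new configuration again has type (II).

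By repeating these cases, the adversary makes one operation of $P$ infinite with probability 1. This contradicts wait-freedom.
\end{pf}

\begin{theorem}\label{thm.lower}
Every linearizable implementation of $n$-process test-and-set with reset, by finite-state processes from single-writer registers, that is wait-free against the adaptive adversary satisfies
\[ \sum_{j=0}^{n-1}2^{-m_j}\leq\frac12 . \]
In particular, the average of the $m_j$ is at least $1+\log_2 n$, and the registers contain $\Omega(n\log\log n)$ bits in total.
\end{theorem}
\begin{pf}
For a live pair put
\[ \Phi(C,U)=\sum_{P_j\in U}2^{-|D_j(C,U)|}. \]
For the initial pair this is the sum in the statement. As long as $|U|\geq2$, apply Lemma~\ref{lem.shrink} to a process $P$ whose term is smallest. That term disappears. By (\ref{eq.mono}) no other term decreases, and by the lemma one of them at least doubles. Hence $\Phi$ does not decrease. In the end one process is left. Its set $D_j$ is nonempty, so $\Phi\leq1/2$.

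The bound on the average follows from the convexity of $2^{-x}$. Moreover, at most $\sqrt n/2$ processes have $m_j\leq\frac12\log_2 n$, and each of the others needs more than $\log_2\log_2 n-1$ bits.
\end{pf}

\begin{example}
\rm In the algorithm of \cite{TV02} the resting values are `rst' and `he', so the sum is exactly $1/2$. To see Lemma~\ref{lem.shrink} at work, stop one process after it has lost and let the other reset. Running alone, the latter never rests with `he' again. By the theorem, 4-valued registers cannot serve more than eight processes.
\end{example}

In the same model, the inequality extends to every object that yields test-and-set without further shared memory, with $m_j$ the number of values left between operations. A swap bit and a compare-and-swap bit are examples.

\section{Algorithm}\label{sect.alg}
We turn to the lock-free implementation. Each register holds a triple $(s,d,g)$, initially $(\st{idle},0,0)$:
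\begin{itemize}
\item the {\em status} $s$ is one of \st{idle}, \st{mark}, \st{he}, \st{choose}, \st{me}, \st{own};
\item the {\em digit} $d$ is $0$, $1$ or $*$;
\item the bit $g$ counts the wins of the process modulo 2.
\end{itemize}
The digit $*$ occurs only with the statuses \st{mark}, \st{choose} and \st{own}. This gives $(6\cdot2+3)\cdot2=30$ values. The statuses \st{he}, \st{choose} and \st{me}, and the idea of tossing the coin in a neutral state, come from \cite{TV02}.

A process is a {\em marker} if its status is \st{mark}. It is {\em active} if its status is \st{choose}, \st{me} or \st{own}. It is a {\em candidate} if it is active or has status \st{he}.

A {\em collect} reads each of the other registers once and adds the caller's own value. A {\em scan} is a sequence of $2n$ collects. If a collect contains no $*$, its {\em parity} is the sum of its digits modulo 2. Its {\em target} is 0 if it contains \st{own} but not \st{mark}, and 1 otherwise.

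A {\em toss} gives heads with probability $p=2^{-\lceil\log_2 n\rceil}$, so it can be made from fair coins. It takes place in the same step as the write before it. A write changes only the fields it names. Every process executes the following program.

\begin{prot}
{\bf test\_and\_set:}\\
1\>scan; if some collect has a marker, a $*$,\\
\>\>or parity 1, then return 1\\
2\>write $s:=\st{mark}$; $A:=$ collect\\
3\>scan; {\it alone} $:=$ (no candidate was seen)\\
4\>settle; write $s:=\st{idle}$; $B:=$ collect\\
5\>if not {\it alone}, and neither $A$ nor $B$ contains \st{own},\\
\>\>and $A,B$ have the same $g$-bits, then return 1\\
6\>write $s:=\st{choose}$; toss; if tails then go to 8\\
7\>write $s:=\st{me}$; collect;\\
\>if another process has \st{me} or \st{own} then go to 6;\\
\>write $(s,g):=(\st{own},1-g)$; return 0\\
8\>settle; write $s:=\st{he}$; collect;\\
\>if no active process was seen then go to 6\\
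9\>write $s:=\st{idle}$; scan;\\
\>if a candidate was seen then return 1 else go to 6\\[1ex]
{\bf reset:}\\
\>settle; write $s:=\st{idle}$\\[1ex]
{\bf settle:}\\
\>collect\\
\>while the last collect has no $*$ and parity $\neq$ target:\\
\>\>$b:=d$; write $d:=*$; toss\\
\>\>if heads then write $d:=1-b$ else write $d:=b$\\
\>\>collect
\end{prot}

The difficulty is the one that defeats the tournament in \cite{TV02}. Once an operation has lost, the win that accounts for the loss must not go to an operation that starts later. The digits therefore form a door. Call the door {\em open} in a configuration if there is no marker, no digit is $*$, and the digits have even sum. Otherwise it is {\em closed}.

Line 1 turns away operations that find the door closed, and lines 2--4 close it. A process that has seen a candidate normally leaves at line 5. It goes on, however, if it detects a winner, since that winner may have left the door closed on its account. Lines 6--9 elect a winner. Every active process settles the door before it withdraws. In this way an outdated digit write is repaired even if the reset is already past its last read.

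\section{Proof of Correctness}
We first prove progress, by showing that a short run of favorable tosses forces an operation to finish. We then prove linearizability, by showing that no losing operation fits between a reset and the start of the next winning operation.

\begin{lemma}\label{lem.progress}
From every reachable configuration and against every adaptive adversary, some operation finishes within $O(n^5)$ expected accesses.
\end{lemma}
\begin{pf}
Consider the execution until an operation finishes.

{\em Tosses in line 6.} Call a process a {\em claimant} from the moment it tosses heads in line 6 until its next toss there or the end of its reset. Claimants are active, and every process with status \st{me} or \st{own} is a claimant. Call a toss {\em favorable} if it is heads when no other process is a claimant, and tails otherwise.

Take a run of consecutive favorable tosses. After the first of them, the set of claimants is nonempty. During the rest of the run it stays nonempty and gains no member. So some process is a claimant, and hence active, throughout. A process that tosses heads is the only claimant, and its collect in line 7 lets it win. A process that tosses tails sees the permanent claimant in lines 8 and 9, and loses. Hence no process tosses twice in the run before an operation finishes. It follows that the run has at most $n$ tosses, and at most one of them is heads.

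Divide the tosses into blocks of $n+1$. Given the past, the probability that all tosses made in a block are favorable is at least
\[ p(1-p)^{n+1}\geq\frac1{2n}\Bigl(1-\frac1n\Bigr)^{n+1}\geq\frac1{16n}. \]
In that event the block is never completed. The expected number of tosses in line 6 is therefore $O(n^2)$. A process changes its status only a constant number of times before, between and after its own tosses in line 6. So the expected number of status changes is $O(n^2)$ too.

{\em Tosses in settle.} Consider a period in which no status changes. All collects inside it have the same target. The {\em effective digit} of a process is its digit or, if that is $*$, the digit it is about to write. Call a toss favorable if afterwards the effective digits sum to the target modulo 2.

In a run of favorable tosses, all but the first are tails and leave the effective digits unchanged. The next collect of a process that has tossed in the run thus sees either a $*$ or the target parity. That process leaves settle, and changes its status before it tosses again. Once more the run has at most $n$ tosses, at most one of them heads. Given the past, the period therefore contains $O(n^2)$ expected tosses.

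Altogether there are $O(n^4)$ expected iterations of the loop in settle, of $O(n)$ accesses each. All other accesses amount to $O(n^2)$ per process and $O(n^2)$ per status change.
\end{pf}

By Lemma~\ref{lem.progress}, any finite execution can be extended by solo runs to one in which no operation is in progress. A prefix of a linearizable execution is linearizable. So fix a finite execution in which all operations are finished. ``Time $t$'' refers to the configuration after access number $t$.

Two processes never have status \st{own} together, since the one that wrote \st{me} later would have seen the other in line 7. List the winning operations as $\tau_1,\tau_2,\ldots$ in the order in which they write \st{own}. Let $o_e=f(\tau_e)$, let $r_e$ be the finish time of the matching reset if there is one, and put $r_0=0$. Then $r_0<o_1<r_1<o_2<\cdots$.

Fix $e$ such that $r=r_e$ exists. Let $J$ be the interval $[r,o_{e+1})$, or the whole execution from $r$ on if there is no $\tau_{e+1}$. During $J$ no process has status \st{own} and no $g$-bit changes.

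\begin{lemma}\label{lem.scan}
Let $X$ be a set of statuses, and call a maximal interval in which a process has status in $X$ an $X$-period. Suppose that a scan sees no status in $X$, and that each other process has at most one $X$-period meeting the scan. Then during one of its collects no process ever has status in $X$.
\end{lemma}
\begin{pf}
An $X$-period of $P_j$ contains none of the scan's reads of $R_j$, so it meets at most two collects. There are $2n>2(n-1)$ collects.
\end{pf}

\begin{lemma}\label{lem.cand}
Suppose that a process is active at time $a\in J$. Then there is a candidate at every time $t\geq a$ in $J$. Moreover, every scan in line 3 or 9 that lies in $J$ and starts no earlier than $a$ sees a candidate.
\end{lemma}
\begin{pf}
Let $t'\leq t$ be the last time at which some process $Q$ is active. If $t'<t$, the next access is $Q$'s write of \st{he}. Up to time $t$, process $Q$ then sees no active process and does not become active itself. So it still has status \st{he} at time $t$.

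For the second statement, let $\sigma$ be the counterexample that finishes first. Suppose that another process has two candidate periods meeting $\sigma$. The first ends in line 9, and the second begins in line 6. The process gets there either from line 9, or from line 5 of a new operation. In the latter case its collects $A$ and $B$ lie in $J$, so {\it alone} is true. Either way it has made a scan inside $\sigma$ that saw no candidate, contrary to the choice of $\sigma$. Thus Lemma~\ref{lem.scan} applies and gives a time without a candidate, contradicting the first statement.
\end{pf}

\begin{lemma}\label{lem.door}
Suppose that no process is active during $[r,t]$. Then:
\begin{itemize}
\item[(i)] the door is closed at some time during every operation that lies in $[r,t]$;
\item[(ii)] if the door is closed at time $a\in[r,t]$, it is closed throughout $[a,t]$; and
\item[(iii)] in that case every execution of line 1 that lies in $[a,t]$ returns 1.
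\end{itemize}
\end{lemma}
\begin{pf}
During $[r,t]$ only markers write digits or show $*$.

(i) If the door were open throughout the operation, the digits would not change. The operation would pass line 1 and become a marker, closing the door.

(ii) Suppose that the door opens at time $t'\in(a,t]$. That access is the write in line 4 of some process $P$, and at time $t'$ there is no marker, no $*$, and an even sum. The last collect of $P$'s settle had target 1, because $P$ was a marker. So it saw a $*$ or parity 1. Hence some digit was written after that collect began and before $t'$.

Let $u$ be the time of the last such write, made by $Q\neq P$ in a call of settle. At time $t'$ process $Q$ is neither a marker nor active, so that call is over. Its last collect lies in $(u,t')$. It sees no $*$ and parity 0. It also sees the marker $P$, so its target is 1. Then the call could not have ended, a contradiction.

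(iii) Let $\sigma$ be the first to finish among the scans in $[a,t]$ that pass line 1. Between two marker periods a process passes line 1. By the choice of $\sigma$, each other process thus has at most one marker period meeting $\sigma$. By Lemma~\ref{lem.scan}, there is no marker during some collect of $\sigma$. The digits are constant during that collect, and by (ii) their sum is odd. So $\sigma$ does not pass.
\end{pf}

\begin{lemma}\label{lem.gap}
If $\tau_{e+1}$ exists, no operation lies in the interval $(r,s(\tau_{e+1}))$.
\end{lemma}
\begin{pf}
The operation $\tau_{e+1}$ passes line 5, and its collects $A$ and $B$ lie in $J$. So its scan in line 3 sees no candidate. Let $t$ be the time at which that scan starts. By Lemma~\ref{lem.cand}, no process is active during $[r,t]$. If an operation lay in $(r,s(\tau_{e+1}))$, then by Lemma~\ref{lem.door}(i) and (iii) the operation $\tau_{e+1}$ would return 1 in line 1.
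\end{pf}

\begin{lemma}\label{lem.last}
If $\tau_{e+1}$ does not exist, no operation starts after $r$.
\end{lemma}
\begin{pf}
At the end of the execution all statuses are \st{idle}. By Lemma~\ref{lem.cand}, no process is active during $J$. Nor is there a candidate during $J$. Otherwise, the last process to stop being a candidate would see none in line 9, and would become active. By Lemma~\ref{lem.door}(i) it suffices to show that the door is open throughout $J$.

If $e=0$, any marker would find {\it alone} true and become active. So there are no markers, no digit is written, and the door stays open. Now let $e\geq1$, and let $W$ be the process that executed $\tau_e$.

{\em A marker whose write in line 4 comes after $o_e$ goes on to line 6.} If its scan in line 3 starts after $r$, then {\it alone} is true. Otherwise the marker is not $W$, its collect $A$ reads $W$'s register before $r$, and its collect $B$ reads it after $o_e$. If either read sees \st{own}, we are done. If neither does, the first precedes $o_e$ and the second follows $r$. The mark was then written before $o_e$ and stayed until after $o_e$. Since $\tau_e$ passed line 1, it started before the mark was written. Hence $W$ changed its $g$-bit exactly once between the two reads, and the marker passes line 5.

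Since no process is active during $J$, it follows that there is no marker during $J$. So the digits are constant during $J$, and none is $*$.

{\em The sum of the digits at time $r$ is even.} Among the access at time $o_e$, the digit writes, and the writes in line 4, let the last one occur at time $u$. Then $o_e\leq u<r$. During $[u,r)$ there is no marker, $W$ has status \st{own}, and the digits are those of time $r$. Some call of settle makes its last collect in $(u,r)$:
\begin{itemize}
\item If $u=o_e$, take the call in $W$'s reset.
\item If $u$ is a digit write, take the call that contains it.
\item If $u$ is a write in line 4, its writer goes on to line 6. It does not win and is no longer active at time $r$, so take its call in line 8.
\end{itemize}
That collect has no $*$ and has target 0, and it ends the call. So its parity is 0.
\end{pf}

\begin{theorem}\label{thm.upper}
For every $n\geq2$, the algorithm of Section~\ref{sect.alg} is a linearizable implementation of test-and-set with reset, by finite-state processes, from one 30-valued single-writer register per process. It is lock-free against the adaptive adversary, with $O(n^5)$ expected accesses until some operation finishes.
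\end{theorem}
\begin{pf}
Progress is Lemma~\ref{lem.progress}. Place the $e$th reset at time $r_e$, and $\tau_{e+1}$ at time $\max\{s(\tau_{e+1}),r_e+\frac12\}$. These points lie in the intervals of their operations, and wins alternate with their resets. By Lemmas~\ref{lem.gap} and~\ref{lem.last}, no losing operation is contained in a period during which the object is free. Place each at a point of its interval at which the object is held.
\end{pf}

If each process executes at most one test-and-set and there are no resets, the whole execution has $O(n^6)$ expected accesses. So constant-size registers do suffice for wait-free single-use test-and-set, and Theorem~\ref{thm.lower} depends on the object being reused.

\section{Remark on Wait-Free Upper Bounds}
For comparison we record what follows from recycling single-use objects in the manner of \cite{Ho99,AW14}. We use the result of Israeli and Shaham \cite{IS05} that an atomic $b$-bit register, which all $n$ processes can read and write, has a deterministic wait-free implementation from single-writer multi-reader registers with $O(b+\log n)$ bits per process.

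\begin{theorem}\label{thm.tags}
In the model of Theorem~\ref{thm.lower} there is a wait-free implementation with $O(\log n)$ bits per process.
\end{theorem}
\begin{pf}
Take one such register $T$, with values in $\{0,\ldots,n\}$ and initially 0. In addition, $P_i$ displays a tag $t_i$, initially $\bot$, and a register value $v_i$ for the algorithm of Section~\ref{sect.alg}. A test-and-set has three parts.
\begin{enumerate}
\item Read $c:=T$. If $c=t_i$, return 1.
\item In one write, set $t_i:=c$ and give $v_i$ its initial value. Read $T$. If $T\neq c$, write $t_i:=\bot$ and return 1.
\item Simulate one test-and-set of Section~\ref{sect.alg}, treating $v_j$ as initial whenever $t_j\neq c$. After each simulated access, read $T$ and return 1 if $T\neq c$. If the simulation finishes, return its result.
\end{enumerate}
A reset reads all $n$ tags and writes to $T$ a value different from all of them.

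The writes to $T$ divide the execution into {\em phases}. A process {\em joins} a phase if its read in part 2 succeeds during that phase. We show by induction that the joiners of a phase run a fresh single-use instance until the phase ends, and that it can only be ended by the winner of that instance.

Let $P_i$ join a phase with $T=c$. The reset that ends this phase avoids $c$, which is its own tag. Later resets read $t_i$ after the joining. So $c$ is not written to $T$ again while $P_i$ keeps its tag. Consequently, when a phase with value $c$ begins, every process with tag $c$ has an initial $v$-field. A joiner changes neither field after its simulated operation until the phase is over, since its further test-and-sets stop in part 1. So the instance is simulated faithfully. Its results are returned only after a check within the phase, and at most one of them is 0. The winners of earlier phases have already written $T$. This completes the induction.

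Place each reset at its write to $T$. An operation that sees $T$ change contains such a write, and is placed just before it. An operation that stops in part 1 belongs to a process that has already lost in the current instance, and is placed at its read. All others take their points from their instance.

For wait-freedom, the simulation remains faithful until some joiner changes its tag, and up to then it has $O(n^6)$ expected accesses. From then on the phase is over, and every new check by a joiner fails.
\end{pf}

The number of bits per process needed for wait-freedom thus lies between $\log_2\log_2 n$ and $O(\log n)$. We do not know whether the inequality of Theorem~\ref{thm.lower} can be attained, even approximately, for large $n$. Its proof uses finite local memory in Lemma~\ref{lem.steer}, and an adversary that knows which register a process will read next. Whether it holds with unbounded local memory, or against weaker adversaries, is also open.

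\begin{thebibliography}{99}

\bibitem{AGTV92} Y. Afek, E. Gafni, J. Tromp, P.M.B. Vit\'anyi, Wait-free test-and-set, {\em Proc. 6th Workshop on Distributed Algorithms}, LNCS 647, 1992, 85--94.

\bibitem{AW14} Z. Aghazadeh, P. Woelfel, Space- and time-efficient long-lived test-and-set objects, {\em Proc. 18th Conf. Principles of Distributed Systems}, 2014.

\bibitem{AE26} D. Alistarh, F. Ellen, An obstruction-free implementation of test-and-set from registers with constant solo step complexity, arXiv:2612.04240, 2026.

\bibitem{ABFOS24} H. Attiya, M.A. Bender, M. Farach-Colton, R. Oshman, N. Schiller, History-independent concurrent objects, arXiv:2403.14445, 2024.

\bibitem{BL93} J.E. Burns, N.A. Lynch, Bounds on shared memory for mutual exclusion, {\em Information and Computation}, 107:2(1993), 171--184.

\bibitem{EGWZ19} F. Ellen, R. Gelashvili, P. Woelfel, L. Zhu, Space lower bounds for the signal detection problem, {\em Proc. 36th Symp. Theoretical Aspects of Computer Science}, 2019, 26:1--26:13.

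\bibitem{EGZ18} F. Ellen, R. Gelashvili, L. Zhu, Revisionist simulations: A new approach to proving space lower bounds, {\em Proc. ACM Symp. Principles of Distributed Computing}, 2018, 61--70.

\bibitem{FHS98} F. Fich, M. Herlihy, N. Shavit, On the space complexity of randomized synchronization, {\em J. Assoc. Comput. Mach.}, 45:5(1998), 843--862.

\bibitem{GHHW15} G. Giakkoupis, M. Helmi, L. Higham, P. Woelfel, Test-and-set in optimal space, {\em Proc. 47th ACM Symp. Theory of Computing}, 2015, 615--623.

\bibitem{HW90} M. Herlihy, J. Wing, Linearizability: A correctness condition for concurrent objects, {\em ACM Trans. Program. Languages and Systems}, 12(1990), 463--492.

\bibitem{Ho99} J.-H. Hoepman, Long-lived test-and-set using bounded space, Technical report, University of Twente, 1999.

\bibitem{IS05} A. Israeli, A. Shaham, Time and space optimal implementations of atomic multi-writer register, {\em Information and Computation}, 200:1(2005), 62--106.

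\bibitem{La86} L. Lamport, On interprocess communication, Parts I and II, {\em Distributed Computing}, 1(1986), 77--101.

\bibitem{LA87} M. Loui, H.H. Abu-Amara, Memory requirements for agreement among unreliable asynchronous processes, {\em Advances in Computing Research}, 4(1987), 163--183.

\bibitem{TV02} J. Tromp, P.M.B. Vit\'anyi, Randomized two-process wait-free test-and-set, {\em Distributed Computing}, 15:3(2002), 127--135; arXiv:cs/0106056.

\end{thebibliography}
\end{document}
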